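# The Price of Binary Search in Chance-Constrained Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsensing task owner fixes bids in advance for $T$ independent time slots with convex bidding functions. At least $k$ slots must succeed with probability at least $\beta\ge 1/2$, and the expected payment should be small. Qu et al. (2016) proposed a binary search along a monotone path of bid vectors. Their path is *local*, since each slot's curve depends only on that slot's costs, and *universal*, since it does not depend on $(k,\beta)$. We determine how far the method can be improved while keeping either property. For $\beta=1-\delta$, exact search along their path has worst-case payment ratio exactly $1/\delta$. Over unrestricted horizons, the best deterministic local rule has ratio $(1+o(1))/\sqrt\delta$ as $\delta\to0$. The best universal path, serving all $k$ and all $\beta\in[1/2,1-\delta]$, has worst-case ratio $\Theta(\min\{T,\sqrt{\ln(1/\delta)}\})$. The local rule is explicit, while the universal upper bound is an existence result.

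## 1. Introduction

Crowdsensing relies on participants who may decline a task. Higher bids make a time slot more likely to succeed, so the owner must trade payment against robustness. Qu et al. (2016) express robustness as a soft chance constraint: with probability at least $\beta$, a fraction at least $\alpha$ of the slots at each location must succeed.

Their algorithm replaces this constraint by a lower bound on the expected number of successful slots. As the bound grows, the optimal bids trace a monotone path, and binary search locates a feasible point on it. Their Theorem 5 gives an additive bound on the excess payment in terms of a dual multiplier and the horizon. It leaves open how large the *ratio* to the optimal payment can be, and whether another path would do better.

Their path has two useful properties. It is local, so one broadcast number lets every slot compute its own bid. It is also universal, so it can be reused when the requirement changes. A path with neither property could simply pass through the optimum. We ask what each property costs.

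Our contributions, for independent slots, non-adaptive bids and $\beta\ge1/2$, are as follows.

- **The original path.** At $\beta=1-\delta$, its worst-case ratio is exactly $1/\delta$, and two slots suffice to approach this value (Theorem 1).
- **Local rules.** Over unrestricted horizons, no deterministic local rule guarantees a ratio below $1/\sqrt\delta$, even if it knows the requirement (Theorem 2). An explicit rule achieves $1/\sqrt\delta+\ln(1/\delta)+O(1)$ (Theorem 3).
- **Universal paths.** There are instances on which every path has ratio at least $\frac15\min\{T,\sqrt{\ln(1/\delta)}\}$ for some requirement with $\beta\le1-\delta$ (Theorem 4). Every instance has a path that matches this bound up to a constant factor (Theorem 5).

All solutions satisfy the chance constraint exactly.

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 treat local rules and universal paths. Section 6 evaluates the bounds, and Section 7 concludes.

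## 2. Related Work

We use the model and numbering of Qu et al. (2016). Posted pricing for robust crowdsensing is studied further by Han et al. (2018) and Qu et al. (2020). The underlying problem of investing in a $k$-out-of-$n$ system goes back at least to Derman et al. (1974). These works optimize for a given requirement. We know of no earlier lower bounds for all local rules or all universal paths in this model.

Pledger and Proschan (1971) derive stochastic orderings of Bernoulli sums from majorization of log-probabilities, and Boland and Proschan (1983) give related Schur-convexity results. Our Lemma 4 uses pairwise exchanges in that tradition. It differs in testing only a few inequalities, each with constant slack, and in showing that the lower tail must fall steeply whenever the test is insufficient.

Combining solutions for several objectives into one solution is a method of Kumar and Kleinberg (2006) and Goel and Meyerson (2006). Gupta et al. (2023) give more recent results. Those guarantees concern norms or concave objectives, which Bernoulli tail probabilities are not. We also use generalized Lagrange multipliers (Everett 1963) and the standard doubling method of incremental optimization (Chrobak et al. 2008, Lin et al. 2010).

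## 3. Model

The problem of Qu et al. separates over locations, so we consider one location. Upper bounds on ratios extend to several locations by summation.

Slot $t\in\{1,\dots,T\}$ needs $r_t\ge1$ participants, and the bid $b_t(x)$ makes it succeed with probability $x\in[0,1]$. Each $b_t$ is twice continuously differentiable, convex and strictly increasing, with $b_t(0)=0$. The expected payments are
$$f_t(x)=r_t\,x\,b_t(x),\qquad F(p)=\sum_t f_t(p_t).$$
Thus $f_t(0)=f_t'(0)=0$, and $f_t'$ is strictly increasing. The coordinatewise maximum satisfies $F(p\vee q)\le F(p)+F(q)$.

Let $X_t$ be independent Bernoulli variables with means $p_t$. Put $h_k(p)=\Pr\{\sum_tX_t\ge k\}$ and $H_k=1-h_k$. A *requirement* is a pair $(k,\beta)$ with $1\le k\le T$ and $1/2\le\beta<1$, where $k=\lceil\alpha T\rceil$. Its optimal payment is
$$\mathrm{OPT}(k,\beta)=\min\{F(p):p\in[0,1]^T,\ h_k(p)\ge\beta\}>0.$$

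**Definition 1 (Search Path).** A search path is a continuous, coordinatewise nondecreasing map $\rho:[0,\infty)\to[0,1]^T$ with $\rho(0)=\mathbf 0$ and $\rho(\lambda)=\mathbf 1$ for large $\lambda$. Its *output* for $(k,\beta)$ is its first point $p$ with $h_k(p)=\beta$. Its *ratio* is $F(p)/\mathrm{OPT}(k,\beta)$.

The output is the cheapest feasible point on the path. Our lower bounds therefore apply to any procedure that returns a feasible point of the path. Our upper bounds assume exact search.

**Definition 2 (Local Rule).** A local rule deterministically specifies each coordinate function $\rho_t(\cdot)$ of a search path from $r_t$, $b_t$, $t$, $T$, $k$ and $\beta$.

Qu et al. minimize $F$ subject to $\sum_tp_t\ge\gamma$ and search over $\gamma$. By the KKT conditions, their path is the *equal-marginal path*
$$\rho_t(\lambda)=\max\{x\in[0,1]:f_t'(x)\le\lambda\}.$$

We use two further pieces of notation. The *influence* of slot $t$, also known as its Birnbaum importance, is
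$$I_t(p)=\frac{\partial h_k}{\partial p_t}=\Pr\Big\{\sum_{s\ne t}X_s=k-1\Big\}.$$
For a weight function $w\ge0$, the weighted excess of $p$ over $q$ is
$$D_w(p,q)=\sum_{t:\,p_t>q_t}\int_{q_t}^{p_t}w(u)\,du.$$

## 4. Crowdsensing with Local Rules

### 4.1 Problem Statement

We seek the smallest worst-case ratio of a local rule. The obstacle is that a slot's influence depends on the other slots, which the rule cannot see. We first bound how much influences can differ, and then build instances that turn such differences into payment gaps.

### 4.2 Properties of Influences

For distinct slots $s,t$, let $Y$ count the successes in the remaining slots, and put $y_i=\Pr\{Y=i\}$. Then
$$I_s=(1-p_t)y_{k-1}+p_ty_{k-2},\qquad I_t=(1-p_s)y_{k-1}+p_sy_{k-2}.\tag{1}$$

**Lemma 1.** *The following hold at every $p$.*

*(a) If $y_{k-2}\ge y_{k-1}$, then $h_kI_t\le I_s$.*

*(b) If $y_{k-2}<y_{k-1}$, then $A=I_s/y_{k-1}$ satisfies*
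$$A\ge\max\{1-p_t,H_k\},\qquad H_{k-1}\le AH_k,\qquad I_t\le y_{k-1}\min\{1,\,A+1-p_s\}.$$

*(c) If $1/2\le h_k<1$, then all influences are positive, and*
$$\frac{I_t}{I_s}\le\min\left\{\frac1{H_k},\ \frac1{h_k}+\frac{1-p_s}{\max\{1-p_t,H_k\}}\right\}.$$

*Proof.* See Appendix A. ∎

The next lemma extends pointwise bounds of this kind to a comparison of distant vectors.

**Lemma 2.** *Let $w,v$ be positive continuous functions on $[0,1]$. Suppose that $w(x_s)I_t(x)\le v(x_t)I_s(x)$ whenever $s\ne t$ and $h_k(x)=\beta$. If $h_k(p)\le\beta\le h_k(q)$, then $D_w(p,q)\le D_v(q,p)$.*

*Proof.* Suppose that $D_w(p,q)>D_v(q,p)$. Move $x$ from $q$ to $p$ in unit time. Let $\int_0^{x_s}w$ be affine in time for each rising coordinate, and let $\int_0^{x_t}v$ be affine for each falling coordinate.

At a time when $h_k(x)=\beta$, let $\kappa>0$ be the minimum of $I_s/w(x_s)$ over rising coordinates. Every falling coordinate has $I_t/v(x_t)\le\kappa$. The time derivative of $h_k(x)$ is therefore at least $\kappa[D_w(p,q)-D_v(q,p)]>0$.

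A continuously differentiable function that starts at or above $\beta$, and has positive derivative whenever it equals $\beta$, ends above $\beta$. This contradicts $h_k(p)\le\beta$. ∎

Our lower bounds use slots that are almost free up to a certain success probability. Given a small $\epsilon>0$, put $n=\lceil\epsilon^{-2}\rceil$. A slot with *base* $a\in(0,1]$ and *slope* $c>0$ has $r=1$ and
$$b(x)=\frac ca\Big((x^n+a^n)^{1/n}-a+\frac xn\Big).$$
This function satisfies the assumptions of Section 3. Since $2^{1/n}\le1+1/n$, its payment satisfies
$$c(x-a)_+\le f(x)\le\frac{cx}{a}\big((x-a)_++2\epsilon^2\big).\tag{2}$$

**Lemma 3.** *Fix $T$, $k$ and slopes $c_t$. Let the base vector $a^\epsilon$ converge to $a\in(0,1]^T$ as $\epsilon\to0$, and define the efficiencies $E_t=I_t(a)/c_t$. Choose a slot $g$ with $a_g<1$ and $E_g>0$. Let $q^\epsilon$ be $a^\epsilon$ with coordinate $g$ raised by $\epsilon/c_g$, and put $\beta^\epsilon=h_k(q^\epsilon)$.*

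*Then $\mathrm{OPT}(k,\beta^\epsilon)\le(1+o(1))\epsilon$. Moreover, for each fixed $M$, uniformly over $p$ with $h_k(p)\ge\beta^\epsilon$ and $F(p)\le M\epsilon$,*
$$\sum_t\frac{E_t}{E_g}f_t(p_t)\ge(1-o(1))\epsilon.\tag{3}$$

*Proof.* By (2), $F(q^\epsilon)=(1+o(1))\epsilon$. Also by (2), $d_t=(p_t-a_t^\epsilon)_+\le f_t(p_t)/c_t=O(\epsilon)$. Monotonicity gives $h_k(a^\epsilon+d)\ge h_k(q^\epsilon)$. Expanding both sides at $a^\epsilon$ yields
$$\sum_tI_t(a^\epsilon)d_t+O(\epsilon^2)\ge I_g(a^\epsilon)\epsilon/c_g.$$
Since $I_t(a^\epsilon)\to I_t(a)$, (3) follows. ∎

### 4.3 Performance Gap Analysis

We begin with the original path.

**Theorem 1.** *Let $\beta=1-\delta$ with $0<\delta\le1/2$. The equal-marginal path has ratio at most $1/\delta$ on every instance and for every $k$. The supremum of its ratio equals $1/\delta$ already for $T=2$ and $k=1$.*

*Proof.* Let $p=\rho(\lambda)$ be the output, let $q$ be optimal, and put $S=\sum_{q_t>p_t}[f_t(q_t)-f_t(p_t)]\le F(q)$. By Lemma 1(c), Lemma 2 applies with $w=1$ and $v=1/\delta$. Together with convexity, it gives
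$$F(p)-F(q)+S\le\lambda D_1(p,q)\le\frac\lambda\delta D_1(q,p)\le\frac S\delta.$$
Hence $F(p)\le F(q)/\delta$.

For the lower bound, fix $\tau\in(0,1/2)$. Take $g=2$, slopes $1$ and $1+\tau$, and bases
$$a_1=\tau,\qquad a_2^\epsilon=1-\frac\delta{1-\tau}-\frac\epsilon{1+\tau}.$$
Then $\beta^\epsilon=\beta$ and $E_2/E_1=(1-\tau)^2/((1+\tau)\delta)$.

The upper bound gives $F(p)=O(\epsilon)$, so $p_1\le\tau+M\epsilon$ for a constant $M$. By (2) and convexity,
$$\lambda=f_1'(p_1)\le\frac{f_1(\tau+(M+1)\epsilon)-f_1(\tau+M\epsilon)}\epsilon=1+o(1),$$
whereas
$$f_2'(a_2^\epsilon+\epsilon^{3/2})\ge\frac{f_2(a_2^\epsilon+\epsilon^{3/2})-f_2(a_2^\epsilon)}{\epsilon^{3/2}}=1+\tau+o(1).$$
Thus $p_2\le a_2^\epsilon+\epsilon^{3/2}$ for small $\epsilon$, and $f_2(p_2)=o(\epsilon)$. By Lemma 3, the ratio is at least $(1-o(1))E_2/E_1$. Let $\epsilon\to0$ and then $\tau\to0$. ∎

No local rule can improve this ratio by more than a square root.

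**Theorem 2.** *Fix $\alpha,\tau\in(0,1)$ and $\beta=1-\delta$ with $0<\delta\le1/2$. For all sufficiently large $T$, every local rule has ratio at least $(1-\tau)/\sqrt\delta$ for the requirement $(\lceil\alpha T\rceil,\beta)$ on some instance with $T$ slots.*

*Proof.* Put $k=\lceil\alpha T\rceil$ and $K=1/\sqrt\delta$. Fix a small $\eta\in(0,1)$, and let $N=\lceil K/\eta\rceil$. We use two types of slot:

- A *low* slot has slope $1$ and a base $a_L>0$ so small that $(1+\eta)(1-a_L)^N>1$.
- A *high* slot has slope $K$ and base $1-(1+\eta)\delta$.

Among the first $N+1$ slots, one slot $g$ has one type and the other $N$ have the opposite type. The remaining slots are *fillers*. We claim that, for either type of $g$, the fillers can be chosen so that
$$\beta^\epsilon=\beta\qquad\text{and}\qquad E_t/E_g\le(1+\eta)^2/K\quad\text{for all }t\ne g.\tag{4}$$

Suppose that $g$ is high. Give $k-1$ fillers base $1$, and give the other $T-N-k\ge1$ fillers a common base $u$. Then
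$$H_k(a)=(1+\eta)\delta(1-a_L)^N(1-u)^{T-N-k},$$
which equals $\delta$ for some $u\in(0,1)$. At this value, $I_g=1/(1+\eta)$, and every low slot has $I_t=\delta/(1-a_L)\le(1+\eta)\delta$. Hence $E_t/E_g\le(1+\eta)^2\delta K=(1+\eta)^2/K$.

Suppose that $g$ is low. Give all $T'=T-N-1$ fillers the common base $u\in(0,1)$ for which $h_k(a)=\beta$. It exists once $N+1<k\le T'$, and $u\to\alpha$ as $T\to\infty$ by the law of large numbers. For $t\le N+1$, the influence $I_t$ is a convex combination of the numbers
$$\Pr\{\mathrm{Bin}(T',u)=k-1-i\},\qquad 0\le i\le N.$$
Consecutive binomial probabilities have ratio $(T'-j)u/((j+1)(1-u))$, which tends to $1$ when $j=k-O(1)$. For large $T$, every high slot therefore has $E_t/E_g\le(1+\eta)/K$.

In both cases, give the fillers a fixed slope large enough that their efficiencies also satisfy (4). Since $h_k$ is continuous and strictly increasing in $u$, a perturbation $u^\epsilon\to u$ makes $\beta^\epsilon=\beta$. This proves the claim.

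Now fix a local rule and a small $\epsilon$. For each position $t\le N+1$ and each type, record the first $\lambda$ at which the rule spends $\eta\epsilon$ on that slot. By locality, this value does not depend on the other slots. Choose the position and type of $g$ to make it largest, and complete the instance as above.

Let $p$ be the output. If $f_g(p_g)\ge\eta\epsilon$, then each of the $N$ slots of the opposite type also receives at least $\eta\epsilon$, so $F(p)\ge K\epsilon$. Otherwise, either $F(p)\ge K\epsilon$, or (3) and (4) give
$$\eta\epsilon+\frac{(1+\eta)^2}KF(p)\ge(1-o(1))\epsilon.$$
The error term is uniform because there are only two constructions up to permutation. In all cases the ratio is at least $K(1-\eta)/(1+\eta)^2-o(1)$. Choosing $\eta$ small in terms of $\tau$ completes the proof. ∎

### 4.4 An Asymptotically Optimal Local Rule

To match Theorem 2, we discount marginal costs at success probabilities near one. Given $0<\delta\le1/2$, put $\ell=\ln(e/\delta)$ and define
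$$w(x)=1+\sqrt\delta\,\min\Big\{\frac1\delta,\frac\ell{1-x}\Big\},\qquad \iota_t(x)=(1+\delta x)\max_{0\le y\le x}\frac{f_t'(y)}{w(y)},$$
where $\ell/0=\infty$. The index $\iota_t$ is continuous and strictly increasing, and $\iota_t(0)=0$. Hence
$$\rho_t(\lambda)=\max\{x\in[0,1]:\iota_t(x)\le\lambda\}\tag{5}$$
is a local rule.

**Theorem 3.** *For every instance, every $k$ and every $\beta\in[1/2,1-\delta]$, rule (5) has ratio at most*
$$1+(1+\delta)K,\qquad\text{where }K=\frac1{\beta\sqrt\delta}+\ell+1.$$
*For $\beta=1-\delta$, this bound is $1/\sqrt\delta+\ln(1/\delta)+O(1)$.*

*Proof.* Put $\mu(x)=1/\max\{1-x,\delta\}$ and $v=K(1+\sqrt\delta\,\mu)$. We have $w\le1+1/\sqrt\delta$ and $(1-x)w(x)\le1+\ell\sqrt\delta$. At any point $x$ with $h_k(x)=\beta$, Lemma 1(c) therefore gives
$$w(x_s)\frac{I_t}{I_s}\le\frac{1+1/\sqrt\delta}\beta+(1+\ell\sqrt\delta)\mu(x_t)\le v(x_t).$$
So Lemma 2 applies to $w$ and $v$.

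The function $\mu$ is nondecreasing, is at most $1/\delta$, and has integral $\ell$ over $[0,1]$. Its average over $[x,y]$ is at most its average over $[x,1]$, which is at most $\min\{1/\delta,\ell/(1-x)\}$. Thus
$$\int_x^yv\le Kw(x)(y-x)\qquad\text{for }x<y.\tag{6}$$

Let $p=\rho(\lambda)$ be the output, let $q$ be optimal, and put $U=\{t:p_t\ge q_t\}$. For $t\in U$, set $\tilde p_t=p_t$ and note that $f_t'\le\lambda w$ on $[0,p_t]$. For $t\notin U$, we have $p_t<1$ and hence $\iota_t(p_t)=\lambda$. We can then choose $\tilde p_t\le p_t$ with $\lambda w(\tilde p_t)\le(1+\delta)f_t'(\tilde p_t)$.

Since $h_k(\tilde p)\le\beta$, Lemma 2, (6) and convexity give
$$\begin{aligned}F(p)-F(q)&\le\lambda D_w(\tilde p,q)\le\lambda D_v(q,\tilde p)\\&\le(1+\delta)K\sum_{t\notin U}f_t'(\tilde p_t)(q_t-\tilde p_t)\le(1+\delta)KF(q).\end{aligned}$$
∎

## 5. Crowdsensing with Universal Paths

### 5.1 Problem Statement

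We now let the path depend on the whole instance and on $\delta\in(0,1/2]$, but one path must serve all requirements with $\beta\le1-\delta$. Define
$$R(T,\delta)=\sup_{\text{instances with }T\text{ slots}}\ \ \inf_{\text{paths }\rho}\ \ \sup_{\substack{1\le k\le T\\1/2\le\beta\le1-\delta}}\ (\text{ratio of }\rho\text{ for }(k,\beta)).$$

### 5.2 A Lower Bound for Every Path

We construct many requirements that are all cheap to meet, but each favors spending on a different slot.

**Theorem 4.** *For all $T\ge1$ and $0<\delta\le1/2$,*
$$R(T,\delta)\ge\tfrac15\min\big\{T,\sqrt{\ln(1/\delta)}\big\}.$$

*Proof.* Put $m=\min\{T,\lfloor\sqrt{\log_4(1/\delta)}\rfloor-1\}$. It suffices to show that $R(T,\delta)\ge m/2$ when $m\ge1$. Indeed, this gives the theorem if $m=T$. Otherwise, since every ratio is at least one,
$$R(T,\delta)\ge\max\{1,m/2\}\ge\frac{m+2}4\ge\frac14\sqrt{\log_4(1/\delta)}\ge\frac15\sqrt{\ln(1/\delta)}.$$

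Give slot $t$ base $a_t=1/(1+16^{-t})$ and slope $4^t$. For $1\le j\le m$, let $k_j=T-j+1$, which permits $j-1$ failures. Let $\beta_j$ be the value $\beta^\epsilon$ of Lemma 3 for $k=k_j$ and $g=j$. We have $H_{k_j}(a)\le\sum_t16^{-t}<1/15$ and
$$H_{k_j}(a)\ge\prod_{t\le j}(1-a_t)\ge\frac{14}{15}\,4^{-j(j+1)}>4^{-(m+1)^2}\ge\delta.$$
Hence $14/15<\beta_j<1-\delta$ for small $\epsilon$.

Fix $j$, and put $P=\prod_sa_s$ and $W=16^{-j(j-1)/2}$. The influence of slot $t$ is the probability that exactly $j-1$ other slots fail. Thus
$$I_t(a)=P(1+16^{-t})\,\sigma_{j-1}(16^{-s}:s\ne t),$$
where $\sigma_{j-1}$ is the elementary symmetric polynomial. Its largest monomial equals $W\min\{1,16^{t-j}\}$.

List the variables in decreasing order, so that each is at most $1/16$ of the previous one. The monomial in positions $i_1<\dots<i_{j-1}$ is at most $16^{-\sum_l(i_l-l)}$ times the largest. The sequences $(i_l-l)_l$ represent distinct integer partitions. So the sum of all monomials is at most $\prod_{n\ge1}(1-16^{-n})^{-1}\le15/14$ times the largest.

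Since $I_j(a)\ge PW$, the efficiencies for requirement $j$ satisfy
$$\frac{E_t}{E_j}\le\frac{17}{16}\cdot\frac{15}{14}\cdot\min\{1,16^{t-j}\}\,4^{j-t}=\frac{255}{224}\,4^{-|t-j|}.$$
For fixed $t$, the right side sums over $j$ to at most $\frac{255}{224}\cdot\frac53<1.9$.

Suppose that $p$ meets $i\ge1$ of the $m$ requirements. Either $F(p)>m\epsilon$, or summing (3) over those requirements gives $1.9F(p)\ge(1-o(1))i\epsilon$. For sufficiently small $\epsilon$, both cases imply
$$F(p)\ge\frac i2\max_j\mathrm{OPT}(k_j,\beta_j).\tag{7}$$
On any path, the last of the $m$ outputs meets all $m$ requirements. Its ratio is therefore at least $m/2$. ∎

Randomization saves at most a constant factor on this instance. By (7), the $i$th output along any path has ratio at least $i/2$. A random path therefore has expected ratio at least $(m+1)/4$ for some fixed requirement.

### 5.3 Comparing Bid Vectors

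For the matching upper bound, we need one vector that competes with every vector of a given cost. We divide success probabilities into levels, and give more weight to levels nearer one.

Fix an integer $J\ge1$. Put $\xi_j=1-2^{-j}$ for $0\le j\le J$, and $\xi_{J+1}=1$. Let $\omega_j$ equal $2^i$ on $[\xi_i,\xi_{i+1})$ for each $i\le j$, and zero elsewhere. We say that $p$ *covers* $q$ if
$$D_{\omega_j}(p,q)\ge4D_{\omega_j}(q,p)\qquad\text{for }0\le j\le J.$$
Increasing $p$ preserves each of these inequalities.

**Lemma 4.** *If $p$ covers $q$ and $h_k(q)\ge1/2$, then*
$$H_k(p)\le H_k(q)\qquad\text{or}\qquad H_{k-1}(p\vee q)\le2^{-J}H_k(q).$$

*Proof.* See Appendix B. ∎

Each covering inequality can be secured against all vectors of cost at most $B$ for a payment of $O(B)$.

**Lemma 5.** *For every $B>0$ and every bounded measurable $w\ge0$, there is a vector $p$ with $F(p)\le5B$ such that $D_w(p,q)\ge4D_w(q,p)$ whenever $F(q)\le B$.*

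*Proof.* See Appendix C. ∎

### 5.4 A Matching Construction

For a budget $B$, let $q^k$ minimize $H_k$ subject to $F\le B$, and put $d_k=H_k(q^k)$. Call $k$ *open* for $p$ if $d_k\le1/2$ and $H_k(p)>\max\{d_k,\delta\}$.

**Algorithm 1: One Vector for Budget $B$**

1. Set $J=\lceil\sqrt{\log_2(1/\delta)/5}\,\rceil$.
2. Apply Lemma 5 to each of $\omega_0,\dots,\omega_J$. Let $p$ be the coordinatewise maximum of the resulting vectors.
3. While some $k$ is open, choose the largest one and replace $p$ by $p\vee q^k$.
4. Return $p$.

The cost of step 2 grows with $J$, while Lemma 4 makes the number of iterations in step 3 fall with $J$. Balancing the two produces the square root.

**Theorem 5.** *Let $0<\delta\le1/2$ and $C=\min\{T,\,6\sqrt{\ln(1/\delta)}+11\}$. For every instance and every $B>0$, some vector of cost at most $CB$ meets all requirements with $\beta\in[1/2,1-\delta]$ and $\mathrm{OPT}(k,\beta)\le B$. Consequently, $R(T,\delta)\le4C$.*

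*Proof.* Each such requirement has $\max\{d_k,\delta\}\le1-\beta\le1/2$, so it is met once $k$ is not open. The vector $\bigvee_kq^k$ leaves nothing open and costs at most $TB$. It remains to bound the cost of Algorithm 1.

After step 2, $F(p)\le5(J+1)B$, and from then on $p$ covers every $q^k$. Each iteration of step 3 closes the chosen index and opens none. The chosen indices therefore satisfy $k_1>\dots>k_n$.

When $k_i$ is chosen, the first alternative of Lemma 4 fails for $q=q^{k_i}$. If $i<n$, the updated vector $p'$ therefore satisfies
$$\max\{d_{k_{i+1}},\delta\}<H_{k_{i+1}}(p')\le H_{k_i-1}(p')\le2^{-J}d_{k_i}.$$
It follows that $\delta\le2^{-J(n-1)}$, so $n\le1+\log_2(1/\delta)/J$. The final cost divided by $B$ is at most
$$5(J+1)+1+\frac{\log_2(1/\delta)}J\le2\sqrt{5\log_2(1/\delta)}+11\le6\sqrt{\ln(1/\delta)}+11.$$

To obtain a path, put $B_i=2^i\,\mathrm{OPT}(1,1/2)$ for $i\ge0$. Let $P_i$ be the coordinatewise maximum of the vectors just constructed for $B_0,\dots,B_i$. Then $F(P_i)\le2CB_i$. Join $\mathbf 0,P_0,P_1,\dots$ by line segments until $B_i\ge F(\mathbf 1)$, and finish at $\mathbf 1$.

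Given a requirement with $\beta\le1-\delta$, take the least $i$ with $B_i\ge\mathrm{OPT}(k,\beta)$. Then $B_i\le2\,\mathrm{OPT}(k,\beta)$ and $P_i$ is feasible. The ratio is thus at most $4C$. ∎

If either $k$ or $\beta$ is fixed in advance, the requirements are totally ordered. One vector of cost at most $B$ then meets all those affordable within $B$, and the usual doubling argument gives ratio $4$. The growth in Theorem 4 occurs only because both parameters vary.

## 6. Performance Evaluation

The table evaluates the proved worst-case bounds at $\beta=1-\delta$, with lower bounds rounded down and upper bounds rounded up. No simulation is involved.

| $\delta$ | Original path (exact) | Any local rule (at least) | Rule (5) (at most) | Universal path (at most) |
|---|---|---|---|---|
| $0.05$ | $20$ | $4.4$ | $12$ | $86$ |
| $10^{-2}$ | $100$ | $10$ | $18$ | $96$ |
| $10^{-4}$ | $10^4$ | $100$ | $113$ | $117$ |
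| $10^{-6}$ | $10^6$ | $1000$ | $1017$ | $134$ |

Rule (5) improves the guarantee at $\beta=0.95$ and $\beta=0.99$, both of which Qu et al. consider. The constants for universal paths have not been optimized, and that bound overtakes rule (5) only for very small $\delta$.

Our hard instances have sharply bending bidding functions and small optimal payments. They are consistent with the additive bound of Qu et al. and with the small gaps they observe for cubic bids.

## 7. Conclusions

We determined the worst-case payment ratio of the binary search of Qu et al., and the limits of its two natural generalizations. The ratio is exactly $1/\delta$ for the original path, $(1+o(1))/\sqrt\delta$ for the best deterministic local rule over unrestricted horizons, and $\Theta(\min\{T,\sqrt{\ln(1/\delta)}\})$ for the best universal path. Algorithm 1 uses exact solutions of nonconvex problems, and we make no claim about its running time. Attaining the same order in polynomial time remains open.

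## Appendix A. Proof of Lemma 1

The probability mass function of a sum of independent Bernoulli variables is log-concave, and its support is an interval (see Tang and Tang 2019, Section 4).

(a) By (1), $I_t\le y_{k-2}$, so we may assume $y_{k-2}>0$. Put $z=y_{k-1}/y_{k-2}$. Log-concavity gives $y_{i+1}\le zy_i$ for $i\ge k-2$, and hence $\Pr\{Y\ge k-1\}\le z$. Therefore
$$h_k\le\Pr\{Y+X_t\ge k-1\}\le p_t+(1-p_t)z=I_s/y_{k-2},$$
which proves (a).

(b) Put $z=y_{k-2}/y_{k-1}<1$. Then $A=1-p_t+p_tz\ge\max\{1-p_t,z\}$. Log-concavity gives $y_{i-1}\le zy_i$ for $i\le k-1$, so
$$\Pr\{Y\le i-1\}\le z\Pr\{Y\le i\}\qquad\text{for }i\le k-1.$$
Conditioning on $X_s+X_t$ yields $H_{k-1}\le zH_k\le AH_k$. Also,
$$H_k\le\Pr\{Y+X_t\le k-1\}\le1-p_t+p_tz=A.$$
Finally, $I_t/y_{k-1}=1-p_s+p_sz\le\min\{1,A+1-p_s\}$.

(c) Since $h_k\ge H_k$, parts (a) and (b) both give $I_s\ge H_kI_t$. As $0<h_k<1$, the support of $\sum_tX_t$ contains $k$. Hence $\sum_tp_tI_t=k\Pr\{\sum_tX_t=k\}>0$. So one influence is positive, and therefore all are. The second bound follows from (a) or (b), whichever applies. ∎

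## Appendix B. Proof of Lemma 4

Assume that
$$H_{k-1}(p\vee q)>2^{-J}H_k(q).\tag{8}$$
We show that $H_k(p)\le H_k(q)$.

**Step 1: Sorting.** We may sort both $p$ and $q$ in increasing order. To see this, note that $D_w(p,q)-D_w(q,p)$ is unchanged by permuting either vector. Moreover,
$$D_w(q,p)=\int_0^1w(u)\,\#\{t:p_t\le u<q_t\}\,du.$$
The count is at least $(\#\{t:q_t>u\}-\#\{t:p_t>u\})_+$, with equality when both vectors are sorted. So sorting preserves covering. It also preserves (8), because the maximum of the two sorted vectors is coordinatewise at most the sorted version of $p\vee q$.

Let $x$ lie coordinatewise between $q$ and $p$. Call $[x_s,p_s)$ a *gain interval* if $x_s<p_s$, and call $[p_t,x_t)$ a *loss interval* if $x_t>p_t$. No point $u$ lies in intervals of both kinds. Otherwise $q_s\le u<q_t$ would force $s<t$, while $p_t\le u<p_s$ would force $t<s$.

**Step 2: An extremal vector.** Put $\Delta_l(x)=D_{\omega_l}(p,x)-4D_{\omega_l}(x,p)$. Let $\mathcal X$ be the set of vectors $x$ between $q$ and $p$ such that $H_k(x)\le H_k(q)$ and $\Delta_l(x)\ge0$ for all $0\le l\le J$. This set is compact and contains $q$.

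Choose $x\in\mathcal X$ to minimize $\sum_t(x_t-p_t)_+$. If the minimum is zero, then $x\le p$, and $H_k(p)\le H_k(x)\le H_k(q)$ as required. Suppose that it is positive.

Choose a loss interval $[p_t,x_t)$ with the smallest $x_t$, and define $j$ by $\xi_j<x_t\le\xi_{j+1}$. Since $\Delta_j(x)\ge0$, some gain interval starts below $\xi_{j+1}$. Among these, choose $[x_s,p_s)$ with the largest $x_s$. Define $i\le j$ by $\xi_i\le x_s<\xi_{i+1}$.

We claim that $\Delta_l(x)>0$ for $i\le l<j$. If no loss interval meets $[0,\xi_{l+1})$, this holds because $[x_s,p_s)$ does meet it.

Otherwise some loss interval contains $\xi_{l+1}$, since all loss intervals have right endpoint at least $x_t>\xi_{l+1}$. By Step 1, no gain interval contains $\xi_{l+1}$. By the choice of $s$, none starts in $[\xi_{l+1},\xi_{j+1})$. This range therefore meets a loss interval and no gain interval. Hence $\Delta_l(x)>\Delta_j(x)\ge0$, proving the claim.

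**Step 3: An exchange.** For a small $\eta>0$, raise $x_s$ by $4\eta2^{-i}$ and lower $x_t$ by $\eta2^{-j}$. The vector stays between $q$ and $p$. The quantity $\Delta_l$ falls by $4\eta$ for $i\le l<j$ and is unchanged for other $l$. By the claim, all $\Delta_l$ stay nonnegative.

It remains to check that $h_k$ does not fall. Use the notation of Lemma 1 at $x$. If $y_{k-2}=y_{k-1}=0$, then $h_k$ does not depend on $x_s$ or $x_t$. Otherwise, we show that
$$I_s>0\qquad\text{and}\qquad I_t\le3\cdot2^{j-i}I_s.\tag{9}$$

In case (a) of Lemma 1, $I_s\ge x_ty_{k-2}>0$. Also $I_t\le2I_s$, because $h_k(x)\ge1/2$.

In case (b), (8) and $x\le p\vee q$ give
$$2^{-J}H_k(q)<H_{k-1}(x)\le AH_k(x)\le AH_k(q),$$
so $A>2^{-J}$. If $j<J$, we also have $A\ge1-x_t\ge2^{-j-1}$. Thus $A\ge2^{-j-1}$ for every $j\le J$. It follows that $I_s>0$ and
$$\frac{I_t}{I_s}\le1+\frac{1-x_s}A\le1+2^{j+1-i}\le3\cdot2^{j-i}.$$

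By (9), the derivative of $h_k$ with respect to $\eta$ at zero is $4\cdot2^{-i}I_s-2^{-j}I_t>0$. A sufficiently small exchange therefore stays in $\mathcal X$ and decreases $\sum_t(x_t-p_t)_+$. This contradicts the choice of $x$. ∎

## Appendix C. Proof of Lemma 5

Put $\bar p_t=\max\{x\in[0,1]:f_t(x)\le B\}$. Every $q$ with $F(q)\le B$ satisfies $q\le\bar p$. If $F(\bar p)\le5B$, take $p=\bar p$.

Otherwise, put $\psi(x)=\int_0^xw$. For $\theta\in[0,1]$, call a vector *$\theta$-optimal* if each coordinate maximizes $\theta\psi(x)-(1-\theta)f_t(x)$ over $[0,\bar p_t]$. The only $0$-optimal vector is $\mathbf 0$, and $\bar p$ is $1$-optimal.

Consider the set of $\theta$ admitting a $\theta$-optimal vector of cost at most $4B$, and the set admitting one of cost at least $4B$. Both are nonempty and closed, and together they cover $[0,1]$. They therefore share a point $\theta$, which must be positive.

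Pass from the cheaper $\theta$-optimal vector to the more expensive one by switching one coordinate at a time. Every intermediate vector is $\theta$-optimal, and each switch changes the cost by at most $B$. We obtain a $\theta$-optimal $p$ with $4B\le F(p)\le5B$.

Let $F(q)\le B$, and put $S=\sum_{q_t>p_t}[f_t(q_t)-f_t(p_t)]\le B$. For every $t$,
$$\theta[\psi(p_t)-\psi(q_t)]\ge(1-\theta)[f_t(p_t)-f_t(q_t)].$$
Summing over $q_t>p_t$ gives $\theta D_w(q,p)\le(1-\theta)S$. Summing over $p_t>q_t$ gives
$$\theta D_w(p,q)\ge(1-\theta)[F(p)-F(q)+S]\ge(1-\theta)(3B+S)\ge4(1-\theta)S.$$
Since $\theta>0$, the lemma follows. ∎

## References

Boland, P. J., F. Proschan. 1983. The reliability of $k$ out of $n$ systems. *Annals of Probability* 11(3), 760–764.

Chrobak, M., C. Kenyon, J. Noga, N. E. Young. 2008. Incremental medians via online bidding. *Algorithmica* 50.

Derman, C., G. J. Lieberman, S. M. Ross. 1974. Optimal allocations in the construction of $k$-out-of-$n$ reliability systems. *Management Science* 21(3).

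Everett, H. 1963. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* 11.

Goel, A., A. Meyerson. 2006. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* 44.

Gupta, S., J. Moondra, M. Singh. 2023. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

Han, K., H. Huang, J. Luo. 2018. Quality-aware pricing for mobile crowdsensing. *IEEE/ACM Transactions on Networking* 26.

Kumar, A., J. Kleinberg. 2006. Fairness measures for resource allocation. *SIAM Journal on Computing* 36.

Lin, G., C. Nagarajan, R. Rajaraman, D. P. Williamson. 2010. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing* 39.

Pledger, G., F. Proschan. 1971. Comparisons of order statistics and of spacings from heterogeneous distributions. In *Optimizing Methods in Statistics*. Academic Press.

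Qu, Y., S. Tang, C. Dong, P. Li, S. Guo, C. Tian. 2016. Providing probabilistic robustness guarantee for crowdsensing. arXiv:1601.07341.

Qu, Y., S. Tang, C. Dong, P. Li, S. Guo, H. Dai, F. Wu. 2020. Posted pricing for chance constrained robust crowdsensing. *IEEE Transactions on Mobile Computing* 19.

Tang, W., F. Tang. 2019. The Poisson binomial distribution: Old & new. arXiv:1908.10024.
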